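\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\ep}{\varepsilon}

\title{Nonreversible Acceleration in Relative Entropy\\ under Arbitrary Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the entropy decay of nonreversible Langevin dynamics is governed by a linear eigenvalue problem. Let $\nabla^2V\succeq H\succ0$, let $J$ be a constant skew symmetric matrix, and let $\beta(H,J)$ be the infimum of the real parts of the eigenvalues of $(I+J)Q$ over all $Q\succeq H$. We prove that the diffusion with drift $-(I+J)\nabla V$ is hypercontractive, and that its relative entropy decays with prefactor $2$, at the rate $c\,\beta(H,J)/\log^3(2+\|J\|_{\op})$ for a universal $c>0$. Gaussian targets show that no rate above $2\beta(H,J)$ is possible. The estimate involves neither the dimension nor an upper bound on the Hessian, so it holds for the squared distance penalty of every convex set, uniformly in the penalty parameter. In particular, the skew coefficient that Ali, Dong, and Wang tuned for a two dimensional quadratic model raises the entropy rate from the smallest to the median curvature, up to logarithms, for all strongly convex potentials and all convex constraints. The proof uses stochastic localization in space and time and requires no contraction of the drift.
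\end{abstract}

\section{Introduction}

Let $\mathcal C\subset\R^d$ be a closed convex set, and suppose that we wish to draw samples from
\begin{equation}
\pi(x)\propto e^{-f(x)}\mathbf 1_{\mathcal C}(x).
\end{equation}
Langevin methods can enforce the constraint by projection~\cite{BEL}, by proximal regularization~\cite{BDMP}, or by a penalty~\cite{GHZ}. The penalty method samples $\pi_\delta\propto e^{-V_\delta}$, where $V_\delta=f+S/\delta$ and $S=\operatorname{dist}(\cdot,\mathcal C)^2$. When $f$ is strongly convex, the Bakry--\'Emery criterion gives a complete picture for the reversible diffusion. Relative entropy decays at a rate given by the smallest curvature of $f$, whatever the dimension, the set $\mathcal C$, and the value of $\delta$.

The drift $-(I+J)\nabla V$, with $J$ skew symmetric, is meant to improve on this rate. For quadratic potentials its effect is well understood~\cite{HHS93}, and Leli\`evre, Nier, and Pavliotis~\cite{LNP} constructed optimal matrices, presenting their analysis as a first step toward nonlinear drifts. For general potentials the perturbation does no harm~\cite{HHS05}, and on compact manifolds the spectral gap under a large drift has a variational description~\cite{FHPS}. Improved entropy rates follow from the criterion of Arnold, Carlen, and Ju~\cite{ACJ}, which is a pointwise matrix inequality for the Jacobian of the drift.

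Ali, Dong, and Wang~\cite{ADW} brought the skew drift into the penalty method. For a quadratic potential on $\R^2$ with curvatures $\lambda<\Lambda$, they showed that the coefficient $a=(\Lambda-\lambda)/(2\sqrt{\lambda\Lambda})$ raises the rate from $\lambda$ to order $\Lambda$. To carry a linearized gain over to a nonquadratic potential, they assume that the full drift contracts in one quadratic metric on all of $\R^d$. As we explain in Section~\ref{sec:main}, this assumption fails for small $\delta$ for every fixed constant $J\neq0$, already when $\mathcal C$ is a ball. Their work therefore leaves open whether the acceleration survives an actual constraint.

The closest results without a contraction assumption concern kinetic dynamics. For $V(x,y)=U(x)+\Lambda\|y\|^2/2$, the tuned diffusion is a rescaled underdamped Langevin process with a small additional diffusion in position. Accelerated $L^2$ rates for kinetic dynamics were proved in~\cite{CLW,FLL}; see also~\cite{EL}, and~\cite{DFZ} for specular reflection. Lu~\cite{Lu} obtained the accelerated rate in entropy, and Li and Lu~\cite{LL1,LL2} developed space time entropy inequalities and hypercontractivity. These entropy arguments use a Gaussian velocity that is independent of the position at equilibrium. A general convex constraint destroys this structure, because it couples the slow and stiff coordinates.

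This paper removes both the contraction assumption and the product structure. The results are the following.
\begin{itemize}
\item For every constant skew matrix $J$ and every potential with $\nabla^2V\succeq H\succ0$, relative entropy decays at the worst linearized rate over Hessians $Q\succeq H$, up to a factor of order $\log^3(2+\|J\|_{\op})$. The semigroup is hypercontractive at the same rate (Theorem~\ref{thm:main}). The logarithm is the only loss beyond a universal constant.
\item The main tool is a space time log Sobolev inequality for curves of measures, in which the score is controlled only up to a large skew symmetric multiple of the velocity (Proposition~\ref{prop:st}).
\item The tuned block matrices of~\cite{ADW} accelerate the penalized diffusion for every convex set, uniformly in $\delta$ (Corollary~\ref{cor:tuned}). From an explicit Gaussian initial law, the mixing time is logarithmic in the dimension. A total variation bound for the Euler scheme follows (Corollary~\ref{cor:euler}).
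\end{itemize}

Several ideas in the proof come from earlier work. Stochastic localization is due to Eldan~\cite{Eldan}. Comparing two localizations driven by the same noise is in the spirit of the parallel coupling of Klartag and Lehec~\cite{KLe} and of drift representations of entropy~\cite{Lehec}. Lemma~\ref{lem:lip} uses the inf convolution log Sobolev inequality of Gozlan, Roberto, and Samson~\cite{GRS}. Lemma~\ref{lem:para} is modeled on paraproduct estimates for div-curl quantities~\cite{CLMS}, and Proposition~\ref{prop:N} is a real relative of Ando's theorem on the numerical radius~\cite{Ando}. The passage from a space time inequality to hypercontractivity follows the strategy of~\cite{LL1}.

Section~\ref{sec:main} states the main theorem and its two ingredients. Section~\ref{sec:tuning} applies it to the penalized dynamics. Proofs are collected in the appendices.

We work under one assumption.
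\begin{assumption}\label{ass}
The function $V:\R^d\to\R$ has a Lipschitz gradient, and $V(x)-\frac12x^\top Hx$ is convex for a symmetric matrix $H\succ0$.
\end{assumption}
The penalty $S$ is convex with Lipschitz gradient~\cite[Lemma~2.6]{GHZ}. Hence, if $f$ satisfies Assumption~\ref{ass}, so does $V_\delta$, with the same $H$. Fix a constant matrix $J=-J^\top$, write $A=I+J$ and $M_J=\|J\|_{\op}$, and consider
\begin{equation}\label{eq:sde}
dX_t=-A\nabla V(X_t)\,dt+\sqrt2\,dW_t.
\end{equation}
Let $P_t$ be its semigroup and $\nu_t$ the law of $X_t$. The law $\pi_V\propto e^{-V}$ is invariant, and the adjoint $P_t^*$ in $L^2(\pi_V)$ is the semigroup with $-J$ in place of $J$. The letters $c$ and $C$ denote positive universal constants.

\section{Nonreversible Langevin Dynamics in Relative Entropy}\label{sec:main}

Define the worst linearized rate by
\begin{equation}
\beta(H,J):=\inf_{Q=Q^\top\succeq H}\ \min_{\zeta\in\sigma(AQ)}\operatorname{Re}\zeta.
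\end{equation}
The matrix $AQ$ is similar to $Q+Q^{1/2}JQ^{1/2}$, so $\lambda_{\min}(H)\leq\beta(H,J)\leq\Tr(H)/d$.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ with the following property. Suppose Assumption~\ref{ass} holds, and put
\begin{equation}\label{eq:rho}
\rho_J:=\frac{c\,\beta(H,J)}{\log^3(2+M_J)}.
\end{equation}
Then, for every initial law and every $t\geq0$,
\begin{equation}\label{eq:kl}
\KL(\nu_t\Vert\pi_V)\leq2e^{-\rho_Jt}\,\KL(\nu_0\Vert\pi_V).
\end{equation}
Moreover, for $1<p\leq q<\infty$,
\begin{equation}\label{eq:hyper}
\|P_t\|_{L^p(\pi_V)\to L^q(\pi_V)}\leq1\qquad\text{whenever}\qquad\frac{q-1}{p-1}\leq\frac12e^{\rho_Jt}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

The rate is optimal up to the logarithm and the constant, for each pair $(H,J)$. Indeed, if $V(x)=\frac12x^\top Qx$ with $Q\succeq H$ and $\nu_0=\mathcal N(m,Q^{-1})$, then $\KL(\nu_t\Vert\pi_V)=\frac12\|Q^{1/2}e^{-tAQ}m\|^2$. So no rate above $2\beta(H,J)$ holds for the whole class, with any prefactor.

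The theorem cannot be obtained from the contraction condition of~\cite[Section~3.1]{ADW}. Let $\mathcal C$ be a ball, fix $J$, and suppose that $A\nabla V_\delta$ is monotone in metrics $P_\delta\succ0$ along a sequence $\delta\to0$. Normalize $\|P_\delta\|_{\op}=1$, multiply by $\delta$, and pass to a subsequence. Then $PA\nabla S$ is monotone for some symmetric $P\neq0$. Just outside a boundary point with normal $\mathbf n$, the Hessian of $S$ tends to $2\mathbf n\mathbf n^\top$. Thus $\langle z,PA\mathbf n\rangle\langle z,\mathbf n\rangle\geq0$ for all $z$ and $\mathbf n$. Every vector is then an eigenvector of $PA$, so $PA$ is a nonzero multiple of $I$. This makes $A$ symmetric, that is, $J=0$.

\subsection{Construction of the Matrix \texorpdfstring{$N$}{N}}
In place of a contracting metric, the linearized rate provides a factorization of $J$.

\begin{proposition}\label{prop:N}
There is a real matrix $N$ such that
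\begin{equation}
J=N-N^\top,\qquad A^\top HA\succeq\frac25\,\beta(H,J)\,(I+N^\top N),\qquad\|N\|_{\op}^2\leq\frac32(1+M_J^2).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:N}.
\end{proof}

In the coordinates $A^{-1}x$, the Fokker--Planck equation has a velocity $v$ and a relative score $w$ related by $w=-v+Jv$. Entropy is dissipated at the rate $\E\|v\|^2$, while the log Sobolev inequality asks for control of $\E\|w\|^2$. The term $Jv$ acts as a strong magnetic force, and Proposition~\ref{prop:N} says that the target confines a vector potential $Nx$ for this field.

\subsection{A Space Time Log Sobolev Inequality}
The next inequality shows that such a force can be discarded after averaging in time. It makes no reference to a diffusion.

\begin{proposition}\label{prop:st}
There are universal constants $C_0,C_1\geq1$ with the following property. Let $n\geq1$ be an integer, let $\|N\|_{\op}^2\leq2^n$, and put $J=N-N^\top$ and $T=C_0n$. Let $\gamma\propto e^{-U}$, where $U\in C^2(\R^d)$ and $\nabla^2U\succeq I+N^\top N$. Let $\mu_t=h_t\gamma$, $0\leq t\leq T$, be probability measures solving
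\begin{equation}\label{eq:cont}
\partial_t\mu_t+\nabla\cdot(\mu_tv_t)=0,
\end{equation}
where $\log h_t$, $w_t:=\nabla\log h_t$, and $v_t$ are bounded and jointly continuous. Then
\begin{equation}\label{eq:st}
\inf_t\KL(\mu_t\Vert\gamma)\leq\frac12\sup_t\KL(\mu_t\Vert\gamma)+C_1n^2\int_0^T\!\!\int\left(\|v_t\|^2+\|w_t-Jv_t\|^2\right)d\mu_t\,dt.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:st}.
\end{proof}

The proof constructs a random displacement $u$ for which $\E\langle w,u\rangle$ dominates the entropy, as the optimal transport displacement does in the HWI inequality. The difficult term is then $\E\langle Nv,u\rangle$. Our displacement is a sum of $n$ pieces, one for each dyadic spatial scale. Each piece can be integrated by parts against~\eqref{eq:cont}, with $Nx$ centered at its local mean on that scale. This centering keeps the dimension out of the estimate.

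\section{Tuning the Skew Coefficient under Convex Constraints}\label{sec:tuning}

\subsection{Block Matrices}
The two rates computed in~\cite[Section~3.4]{ADW} for a single quadratic potential persist, up to a constant, over all larger Hessians.

\begin{proposition}\label{prop:block}
Let $0<\lambda\leq\Lambda$ and $a\in\R$. Suppose that, in an orthonormal basis, $(H,J)$ is a direct sum of blocks
$$
\left(\begin{pmatrix}\lambda&0\\0&\Lambda\end{pmatrix},\ \begin{pmatrix}0&a\\-a&0\end{pmatrix}\right)
$$
and of scalar blocks $(\Lambda,0)$. Then $\beta(H,J)\geq\min\{(1+a^2)\lambda,\ \Lambda/4\}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:block}.
\end{proof}

The tuned coefficient $a=(\Lambda-\lambda)/(2\sqrt{\lambda\Lambda})$ satisfies $\Lambda/(4\lambda)\leq1+a^2\leq\Lambda/\lambda$. Theorem~\ref{thm:main} and Proposition~\ref{prop:block} therefore give the following statement.

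\begin{corollary}\label{cor:tuned}
Suppose $V_\delta$ satisfies Assumption~\ref{ass} with a matrix $H$ whose eigenvalues are $\lambda_1\leq\dots\leq\lambda_d$. Put $\lambda=\lambda_1$ and $\Lambda=\lambda_{\lfloor d/2\rfloor+1}$. Let $J$ pair the eigenvectors with indices $i$ and $d+1-i$, for $i\leq d/2$, using the tuned coefficient. Then
\begin{equation}
\KL(\nu_t\Vert\pi_\delta)\leq2\exp\left(-\frac{c\,\Lambda t}{\log^3(2\Lambda/\lambda)}\right)\KL(\nu_0\Vert\pi_\delta).
\end{equation}
\end{corollary}

There are two natural sources of the matrix $H$. If $\nabla^2f\succeq H$, the corollary holds for every closed convex $\mathcal C$ and every $\delta>0$, with the same $J$. The curvature may also come from the penalty. Suppose $\mathcal C$ lies in a linear subspace $E$ with $\dim E\leq d/2$, and $f$ is $\lambda$ strongly convex. Since $S(x)=\operatorname{dist}(x,E)^2+\operatorname{dist}(\mathcal P_Ex,\mathcal C)^2$, we may take $\Lambda=\lambda+2/\delta$. The quadratic experiment of~\cite{ADW} is the case $d=2$ and $\mathcal C=E$, with $f$ quadratic.

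Let $L$ be the Lipschitz constant of $\nabla V_\delta$ and let $x_*$ be the minimizer. The law $\nu_0=\mathcal N(x_*,L^{-1}I)$ satisfies $d\nu_0/d\pi_\delta\leq(L/\lambda)^{d/2}$. By~\eqref{eq:kl}, the entropy is at most $\ep^2$ once
$$
t\geq\rho_J^{-1}\log\left(\ep^{-2}d\log(L/\lambda)\right).
$$
An $L^2$ estimate with the same rate would give only a time of order $\rho_J^{-1}d\log(L/\lambda)$.

\subsection{The Euler Discretization}
Consider the full gradient algorithm of~\cite{ADW},
$$
x_{k+1}=x_k-\eta A\nabla V_\delta(x_k)+\sqrt{2\eta}\,\xi_{k+1},\qquad x_0\sim\nu_0,
$$
where the $\xi_k$ are independent standard Gaussian vectors.

\begin{corollary}\label{cor:euler}
Suppose $V_\delta$ satisfies Assumption~\ref{ass} and $\ep^2\leq F_0:=\KL(\nu_0\Vert\pi_\delta)<\infty$. Put $t_*=\rho_J^{-1}\log(2F_0/\ep^2)$ and $\eta=t_*/K$. Then $\mathrm{TV}(\operatorname{Law}(x_K),\pi_\delta)\leq\sqrt2\,\ep$ provided that
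\begin{equation}\label{eq:K}
K\geq2(1+M_J^2)\max\left\{\frac{(Lt_*)^2d}{\ep^2},\ \frac{(Lt_*)^{3/2}\sqrt{F_0+d}}{\ep}\right\}.
\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:euler}.
\end{proof}

For the tuned matrix and the Gaussian initial law above, $K=\widetilde{\mathcal O}(dL^2/(\lambda\Lambda\ep^2))$ suffices. With the log Sobolev constant $\lambda$, the bound in~\cite[Section~2]{ADW} is $\widetilde{\mathcal O}((1+M_J)^2dL^2/(\lambda^2\ep^2))$. That bound is larger by the factor $(\Lambda/\lambda)^2$ for the same $J$, and by $\Lambda/\lambda$ for its best choice $J=0$. Our discretization argument is elementary. In particular, \eqref{eq:K} does not improve the bound $\widetilde{\mathcal O}(dL/(\lambda\ep^2))$ that convex analysis gives for averaged reversible iterates~\cite{DMM}.

\section{Conclusion}
For strongly convex potentials, the worst linearized rate of a constant skew perturbation is also its rate of entropy decay and hypercontractivity, up to a logarithmic factor in the size of the perturbation. The acceleration found in the quadratic model therefore persists under every convex constraint, even though the drift need not contract in any quadratic metric. We do not know whether the logarithm can be removed, as it can for kinetic dynamics with Gaussian velocities~\cite{Lu}. State dependent matrices and sharp discretization bounds also remain open.

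\begin{thebibliography}{99}\small
\bibitem{ADW} P. Ali, W. Dong, and X. Wang. Penalized nonreversible Langevin for constrained sampling. arXiv:2609.25381, 2026.
\bibitem{Ando} T. Ando. Structure of operators with numerical radius one. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\bibitem{ACJ} A. Arnold, E. Carlen, and Q. Ju. Large-time behavior of non-symmetric Fokker--Planck type equations. \emph{Commun. Stoch. Anal.}, 2, 2008.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BDMP} N. Brosse, A. Durmus, \'E. Moulines, and M. Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. \emph{COLT}, 2017.
\bibitem{BEL} S. Bubeck, R. Eldan, and J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. \emph{Discrete Comput. Geom.}, 59, 2018.
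\bibitem{CLW} Y. Cao, J. Lu, and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 247, 2023.
\bibitem{CLMS} R. Coifman, P.-L. Lions, Y. Meyer, and S. Semmes. Compensated compactness and Hardy spaces. \emph{J. Math. Pures Appl.}, 72, 1993.
\bibitem{DFZ} H. Du, Q. Feng, and L. Zhu. Sharp hypocoercive convergence estimates for underdamped Langevin dynamics with specular reflection. arXiv:2608.17022, 2026.
\bibitem{DMM} A. Durmus, S. Majewski, and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{EL} A. Eberle and F. L\"orler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801, 2026.
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem{FLL} Z. Fan, B. Li, and J. Lu. Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method. arXiv:2604.10068, 2026.
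\bibitem{FHPS} B. Franke, C.-R. Hwang, H.-M. Pai, and S.-J. Sheu. The behavior of the spectral gap under growing drift. \emph{Trans. Amer. Math. Soc.}, 362, 2010.
\bibitem{GRS} N. Gozlan, C. Roberto, and P.-M. Samson. A new characterization of Talagrand's transport-entropy inequalities and applications. \emph{Ann. Probab.}, 39, 2011.
\bibitem{GHZ} M. G\"urb\"uzbalaban, Y. Hu, and L. Zhu. Penalized overdamped and underdamped Langevin Monte Carlo algorithms for constrained sampling. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{HHS93} C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating Gaussian diffusions. \emph{Ann. Appl. Probab.}, 3, 1993.
\bibitem{HHS05} C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating diffusions. \emph{Ann. Appl. Probab.}, 15, 2005.
\bibitem{KLe} B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. Preprint, 2025.
\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49, 2013.
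\bibitem{LNP} T. Leli\`evre, F. Nier, and G. A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. \emph{J. Stat. Phys.}, 152, 2013.
\bibitem{LL1} B. Li and J. Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083, 2026.
\bibitem{LL2} B. Li and J. Lu. Space-time HWI inequalities and the Wasserstein current for kinetic equations. arXiv:2611.04831, 2026.
\bibitem{Lu} J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.
\end{thebibliography}

\appendix

\section{Technical Details}

We first collect the notation and the lemmas behind Proposition~\ref{prop:st}. For a random vector $\xi$, write $\|\xi\|_{L^2}=(\E\|\xi\|^2)^{1/2}$.

\paragraph{Classical inequalities.}
Let $\varpi\propto e^{-\Psi}$, where $\Psi$ may take the value $+\infty$ and $\Psi(x)-\frac12x^\top Gx$ is convex for some $G\succ0$. The Brascamp--Lieb, Talagrand, and log Sobolev inequalities~\cite{BGL} state that
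\begin{equation}\label{eq:classic}
\operatorname{Cov}(\varpi)\preceq G^{-1},\qquad
\inf_{X\sim\mu,\,X'\sim\varpi}\E\|X-X'\|_G^2\leq2\,\KL(\mu\Vert\varpi)\leq\int\Big\|\nabla\log\frac{d\mu}{d\varpi}\Big\|_{G^{-1}}^2d\mu,
\end{equation}
where $\|x\|_G^2=x^\top Gx$.

\paragraph{Localization.}
For a probability measure $\varpi$ with Gaussian tails and $s\geq0$, define
$$
\Phi_s^\varpi(\theta)=\log\int e^{\langle\theta,x\rangle-s\|x\|^2/2}\varpi(dx),\qquad
\varpi_{s,\theta}(dx)=e^{\langle\theta,x\rangle-s\|x\|^2/2-\Phi_s^\varpi(\theta)}\varpi(dx).
$$
Take the setting of Proposition~\ref{prop:st}, with $T\geq1$ arbitrary for now. Let $m_s(\theta)=\nabla\Phi_s^\gamma(\theta)$ and $\Sigma_s(\theta)=\nabla^2\Phi_s^\gamma(\theta)$ be the mean and covariance of $\gamma_{s,\theta}$. This measure satisfies~\eqref{eq:classic} with $G_s=(1+s)I+N^\top N$. In particular,
\begin{equation}\label{eq:cov}
0\preceq\Sigma_s\preceq\frac I{1+s},\qquad N\Sigma_sN^\top\preceq I,\qquad\|N\Sigma_s\|_{\op}\leq\frac1{\sqrt{1+s}}.
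\end{equation}

Let $\tau$ have density $\omega(\tau)=30\tau^2(1-\tau)^2$ on $(0,1)$. Then $-(\log\omega)''\geq1$, $\omega\leq2$, and $\E(\omega'/\omega)^2(\tau)=40$. Given $\tau$, let $X\sim\mu_{T\tau}$. Let $\hat\mu$ be the law of $Z=(\tau,X)$ and put $\hat\gamma=\omega\otimes\gamma$. We abbreviate $v=v_{T\tau}(X)$ and $w=w_{T\tau}(X)$, and set
$$
F=\KL(\hat\mu\Vert\hat\gamma)=\E\,\KL(\mu_{T\tau}\Vert\gamma),\qquad
\bar F=\sup_t\KL(\mu_t\Vert\gamma),\qquad
\cD=\E\|v\|^2+\E\|w-Jv\|^2.
$$
Put $s_k=2^k-1$ and $\bar s=s_n$. Since $\|J\|_{\op}^2\leq4(1+\bar s)$, we have
\begin{equation}\label{eq:w}
\E\|w\|^2\leq8(1+\bar s)\cD.
\end{equation}

Let $(W^0,W)$ be a Brownian motion in $\R\times\R^d$, independent of $Z$, and observe
$$
Y_s=(\theta_s^0,\theta_s)=sZ+(W_s^0,W_s).
$$
By Bayes' formula, the law of $Z$ given $(Y_r)_{r\leq s}$ is $\hat\mu_{s,Y_s}$. If we also condition on $\tau$, the law of $X$ is $(\mu_{T\tau})_{s,\theta_s}$. Define
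$$
\ell_s=\Phi_s^{\hat\mu}-\Phi_s^{\hat\gamma},\qquad F(s)=\E\,\ell_s(Y_s).
$$
The variable $e^{\ell_s(Y_s)}$ is the likelihood ratio of $(Y_r)_{r\leq s}$ under $Z\sim\hat\mu$ against $Z\sim\hat\gamma$. Thus $F(s)$ is the relative entropy of the observation up to time $s$, and it is nondecreasing with $F(0)=0$. The function $\ell_s$ is smooth. It is bounded because $e^{\ell_s}$ is an average of $h$. We write $\nabla\ell_s=(\partial_0\ell_s,\nabla_\theta\ell_s)$.

The first lemma controls the time coordinate and the entropy that is not yet observed.

\begin{lemma}\label{lem:time}
For every $s\geq0$,
$$
\E|\partial_0\ell_s(Y_s)|^2\leq\frac{T^2\cD}{1+s},\qquad F-F(s)\leq\frac{T^2\cD}2+\frac{\E\|w\|^2}{2(1+s)}.
$$
\end{lemma}

The field $\nabla_\theta\ell_s$ has no useful Lipschitz bound. The second lemma replaces it by a Lipschitz field that retains a fixed fraction of the entropy.

\begin{lemma}\label{lem:lip}
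There are uniformly bounded maps $b_s:\R^{1+d}\to\R^d$, with $b_s$ and $Db_s$ jointly continuous, such that $\|Db_s\|_{\op}\leq4/(1+s)$ and
$$
\Gamma:=\int_0^{\bar s}\E\Big[\langle\nabla_\theta\ell_s,b_s\rangle-\tfrac12\|b_s\|^2\Big](Y_s)\,ds\geq\frac F{12}-CnT^2\cD.
$$
\end{lemma}

Define the displacement $u_s\in\R^d$ by $u_0=0$ and the ordinary differential equation
\begin{equation}\label{eq:u}
\frac d{ds}\big[(1+s)u_s\big]=g_s:=b_s(Y_s)+m_s(\theta_s)-m_s(\theta_s^*),\qquad\theta_s^*:=\theta_s-(1+s)u_s.
\end{equation}
Since $b_s$ is bounded and $m_s$ is Lipschitz, $u_s$ is a bounded functional of $(Y_r)_{r\leq s}$. Put
$$
u=u_{\bar s},\qquad u^{(k)}=u_{s_k}-u_{s_{k-1}},\qquad
\cB_k=\E\int_{s_{k-1}}^{s_k}(1+s)^2\|u_s'\|^2ds,\qquad\cB=\sum_{k=1}^n\cB_k.
$$
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:pieces}
\E\|u\|^2\leq\cB,\qquad\E\|u^{(k)}\|^2\leq2^{-k}\cB_k.
\end{equation}

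\begin{lemma}\label{lem:hwi}
We have $\ \Gamma+\frac12\cB+\frac18\E\|Nu\|^2\leq\E\langle w,u\rangle+20\,\cD$.
\end{lemma}

\begin{lemma}\label{lem:para}
We have $\ |\E\langle Nv,u\rangle|\leq C\sqrt{n\cB}\,\big(\sqrt{\cD}+\sqrt{\bar F}/T\big)+Cn^{3/2}\sqrt{F\cD}$.
\end{lemma}

These four lemmas are proved in Appendix~\ref{sec:B}.

\subsection{Proof of Proposition~\ref{prop:st}}\label{pf:st}
Since $J=N-N^\top$,
$$
\E\langle w,u\rangle=\E\langle w-Jv,u\rangle-\E\langle v,Nu\rangle+\E\langle Nv,u\rangle
\leq\sqrt{\cD}\,\big(\sqrt{\cB}+\|Nu\|_{L^2}\big)+\E\langle Nv,u\rangle.
$$
Lemmas~\ref{lem:lip}, \ref{lem:hwi}, and~\ref{lem:para} therefore give
$$
\frac F{12}+\frac{\cB}2+\frac{\|Nu\|_{L^2}^2}8\leq\sqrt{\cD}\,\|Nu\|_{L^2}+C\sqrt{n\cB}\Big(\sqrt{\cD}+\frac{\sqrt{\bar F}}T\Big)+Cn^{3/2}\sqrt{F\cD}+CnT^2\cD.
$$
All terms are finite, and Young's inequality yields
$$
F\leq C'(n^3+nT^2)\cD+C'n\bar F/T^2
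$$
with a universal $C'$ that does not depend on $T\geq1$. Take $T=C_0n$ with $C_0^2\geq2C'$. Now~\eqref{eq:st} follows from $F\geq\inf_t\KL(\mu_t\Vert\gamma)$ and
$$
\cD\leq\frac2T\int_0^T\!\!\int\left(\|v_t\|^2+\|w_t-Jv_t\|^2\right)d\mu_t\,dt.
$$

\subsection{Proof of Proposition~\ref{prop:N}}\label{pf:N}
Write $\beta=\beta(H,J)$ and $G=A^\top HA/\beta$.

\paragraph{Lines and planes.}
Let $E$ be a subspace and $\Pi$ the orthogonal projection onto $E^\perp$. For $t\geq0$, the matrix $Q=H+t\beta A^{-\top}\Pi A^{-1}$ dominates $H$, and
$$
G+t\Pi-\zeta A^\top=A^\top(QA/\beta-\zeta I).
$$
Since $QA$ and $AQ$ have the same spectrum, this matrix is invertible when $\operatorname{Re}\zeta<1$. Divide its determinant by $t^{\dim E^\perp}$ and let $t\to\infty$. By Hurwitz's theorem, the nonzero polynomial $\det(G_E-\zeta(I-J_E))$ has no root with $\operatorname{Re}\zeta<1$. Here the subscript denotes compression to $E$.

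Taking $E$ to be a line gives $G\succeq I$. If $E$ is a plane and $J_E$ has off diagonal entries $\pm j$, the polynomial is $(1+j^2)\zeta^2-\Tr(G_E)\zeta+\det G_E$. Summing its roots gives $\Tr G_E\geq2(1+j^2)$. For $x,y\in E$, regard $R=xx^\top+yy^\top$ as an operator on $E$. Then $(x^\top Jy)^2=j^2\det R$ and $(\det R)I\preceq(\Tr R)R$. Consequently, for all $x,y\in\R^d$,
\begin{equation}\label{eq:plane}
(x^\top Jy)^2\leq\tfrac12\big(\|x\|^2+\|y\|^2\big)\big(\|x\|_G^2+\|y\|_G^2\big).
\end{equation}

\paragraph{Truncation.}
Let $\bar G=\min\{G,1+M_J^2\}$, defined spectrally. Split $x=x_1+x_2$ and $y=y_1+y_2$ along the spectral subspaces $\{G\leq1+M_J^2\}$ and $\{G>1+M_J^2\}$. In
$$
x^\top Jy=x_1^\top Jy_1+x_2^\top Jy+x_1^\top Jy_2,
$$
bound the first term by~\eqref{eq:plane} and the other two by $M_J(\|x_2\|\|y\|+\|x\|\|y_2\|)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:plane2}
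(x^\top Jy)^2\leq\tfrac32\big(\|x\|^2+\|y\|^2\big)\big(\|x\|_{\bar G}^2+\|y\|_{\bar G}^2\big).
\end{equation}

\paragraph{Duality.}
Let $\Omega$ be skew symmetric, and put $B=\Omega\bar G^{1/2}$. Write $\|B\|_*$ for its nuclear norm. For $\ep>0$, set $R=\bar G^{-1/2}((B^\top B)^{1/2}+\ep I)\bar G^{-1/2}$. Then
$$
\Tr(\bar GR)=\|B\|_*+\ep d,\qquad\Tr(\Omega R^{-1}\Omega^\top)\leq\|B\|_*.
$$
The normal form of a skew matrix gives $R^{-1/2}\Omega R^{-1/2}=\sum_ic_i(e_ie_i'^\top-e_i'e_i^\top)$, with orthonormal vectors $e_i,e_i'$. Put $x_i=R^{1/2}e_i$ and $y_i=R^{1/2}e_i'$. Then
$$
\sum_i\big(\|x_i\|_{\bar G}^2+\|y_i\|_{\bar G}^2\big)\leq\Tr(\bar GR),\qquad
\sum_ic_i^2\big(\|x_i\|^2+\|y_i\|^2\big)=\Tr(\Omega R^{-1}\Omega^\top).
$$
Applying~\eqref{eq:plane2} and the Cauchy--Schwarz inequality, and letting $\ep\to0$, we obtain
$$
\tfrac12\Tr(J^\top\Omega)=\sum_ic_i\,x_i^\top Jy_i\leq\sqrt{3/2}\,\|\Omega\bar G^{1/2}\|_*.
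$$
By the Hahn--Banach theorem, there is a matrix $M$ with $\|M\|_{\op}^2\leq3/2$ such that $\Tr(M^\top\Omega\bar G^{1/2})=\frac12\Tr(J^\top\Omega)$ for every skew $\Omega$. Thus $N=M\bar G^{1/2}$ has skew part $J/2$, and $N^\top N\preceq\frac32\bar G$. Together with $I\preceq G$ and $\bar G\preceq G$, this proves all three assertions.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
Take $N$ from Proposition~\ref{prop:N} and put $r=\frac25\beta(H,J)$. Let $n\geq1$ be the least integer with $\|N\|_{\op}^2\leq2^n$, so that $n\leq C\log(2+M_J)$. Set
$$
t_0=\frac{C_0n}r,\qquad C_2=2+4C_1,\qquad\vartheta=1-\frac1{C_2n^2}\in[1/2,1),\qquad p_0=1+\vartheta.
$$
The main step is to prove
\begin{equation}\label{eq:two}
\int\varphi\,P_{t_0}\psi\,d\pi_V\leq\|\varphi\|_{p_0}\|\psi\|_{p_0}.
\end{equation}
By density and positivity, it suffices to take $\varphi,\psi\in C_b^\infty$ bounded below by a positive constant. Mollifying $V$ preserves Assumption~\ref{ass}, and for a symmetric mollifier $V$ and $\nabla V$ are approximated uniformly. We may therefore assume that $V$ is smooth, with bounded derivatives of every order at least two. Finally, normalize the left side of~\eqref{eq:two} to equal $1$.

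\paragraph{An interpolation.}
For $0\leq t\leq t_0$, put $\varphi_t=P_t^*\varphi$ and $\psi_t=P_{t_0-t}\psi$. These functions are in $C_b^\infty$ and are bounded below by a positive constant. Define the probability measures and vector fields
$$
\tilde\mu_t=\varphi_t\psi_t\,\pi_V,\qquad\xi_t=\nabla\log\varphi_t,\qquad\zeta_t=\nabla\log\psi_t.
$$
The generator $\mathcal L$ of~\eqref{eq:sde} satisfies $\int g_1\mathcal Lg_2\,d\pi_V=-\int\langle A\nabla g_1,\nabla g_2\rangle d\pi_V$. It follows that $\tilde\mu_t$ solves the continuity equation with velocity $-A\xi_t+A^\top\zeta_t$, and that
$$
\frac d{dt}\int\log\varphi_t\,d\tilde\mu_t=-\int\|\xi_t\|^2d\tilde\mu_t,\qquad
\frac d{dt}\int\log\psi_t\,d\tilde\mu_t=\int\|\zeta_t\|^2d\tilde\mu_t.
$$
Put
$$
\mathcal H=\int\log\varphi\,d\tilde\mu_0+\int\log\psi\,d\tilde\mu_{t_0},\qquad
\mathcal A=\int_0^{t_0}\!\!\int\big(\|\xi_t\|^2+\|\zeta_t\|^2\big)d\tilde\mu_t\,dt.
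$$
Then $\KL(\tilde\mu_t\Vert\pi_V)=\mathcal H-\int_0^t\int\|\xi_s\|^2d\tilde\mu_s\,ds-\int_t^{t_0}\int\|\zeta_s\|^2d\tilde\mu_s\,ds$. Hence
\begin{equation}\label{eq:HA}
\mathcal H-\mathcal A\leq\KL(\tilde\mu_t\Vert\pi_V)\leq\mathcal H,\qquad
\KL(\tilde\mu_0\Vert\pi_V)+\KL(\tilde\mu_{t_0}\Vert\pi_V)=2\mathcal H-\mathcal A.
\end{equation}

\paragraph{Change of coordinates.}
Let $\gamma$ and $\mu_{rt}$ be the images of $\pi_V$ and $\tilde\mu_t$ under $x\mapsto\sqrt rA^{-1}x$. The potential of $\gamma$ has Hessian at least $A^\top HA/r\succeq I+N^\top N$. The matrix $O=A^{-1}A^\top$ is orthogonal, and the new velocity and score are
$$
v=r^{-1/2}(-\xi+O\zeta),\qquad w=r^{-1/2}A^\top(\xi+\zeta).
$$
Since $A^\top+J=I$ and $A^\top-JO=(A-J)O=O$, we get $w-Jv=r^{-1/2}(\xi+O\zeta)$. The integral in~\eqref{eq:st} therefore equals $2\mathcal A$.

Proposition~\ref{prop:st} and~\eqref{eq:HA} give $\mathcal H-\mathcal A\leq\mathcal H/2+2C_1n^2\mathcal A$, so $\mathcal H\leq C_2n^2\mathcal A$. Consequently $2\mathcal H-\mathcal A\leq p_0\mathcal H$. On the other hand, the Gibbs variational principle, applied to $p_0\log\varphi$ and $p_0\log\psi$, gives
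$$
p_0\mathcal H\leq\KL(\tilde\mu_0\Vert\pi_V)+\KL(\tilde\mu_{t_0}\Vert\pi_V)+p_0\log\big(\|\varphi\|_{p_0}\|\psi\|_{p_0}\big).
$$
Thus $\|\varphi\|_{p_0}\|\psi\|_{p_0}\geq1$, which is~\eqref{eq:two}.

\paragraph{Iteration.}
By~\eqref{eq:two}, $P_{t_0}$ is a contraction from $L^{1+\vartheta}$ to $L^{1+1/\vartheta}$. It is also a contraction on $L^1$ and on $L^\infty$. By the Riesz--Thorin theorem, it is a contraction from $L^p$ to $L^q$, where $q=p/\vartheta$ if $p\geq p_0$, and $1-1/q=(1-1/p)/\vartheta$ if $p\leq p_0$. In both cases $q-1\geq(p-1)/\vartheta$. Iterate $\lfloor t/t_0\rfloor$ times, and note that
$$
\vartheta^{-\lfloor t/t_0\rfloor}\geq\frac12\exp\left(\frac{rt}{C_0C_2n^3}\right).
$$
This proves~\eqref{eq:hyper}. By duality, \eqref{eq:hyper} also holds for $P_t^*$.

Let $h$ be a bounded probability density with respect to $\pi_V$. Then $\log\|h\|_{1+\ep}=\ep\,\KL(h\pi_V\Vert\pi_V)+o(\ep)$. If $R:=\frac12e^{\rho_Jt}\geq1$, letting $\ep\to0$ in $\|P_t^*h\|_{1+R\ep}\leq\|h\|_{1+\ep}$ gives~\eqref{eq:kl}. If $R<1$, then~\eqref{eq:kl} follows from data processing. Truncation of $h$ and lower semicontinuity of relative entropy extend~\eqref{eq:kl} to all initial laws.

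\subsection{Proof of Proposition~\ref{prop:block}}\label{pf:block}
Let $Q\succeq H$ and $QAx=\zeta x$, with $x\in\mathbb C^d\setminus\{0\}$. Put $z=Ax$. Then $z^*Qz=\zeta\,z^*x$ and $\operatorname{Re}z^*x=\|x\|^2$, so $\operatorname{Re}\zeta=(z^*Qz)\|x\|^2/|z^*x|^2$. It thus suffices to prove
$$
r\,|z^*x|^2\leq\|x\|^2\,z^*Hz,\qquad r=\min\{(1+a^2)\lambda,\Lambda/4\},
$$
for all $x$ and $z=Ax$. By the Cauchy--Schwarz inequality, this property passes to direct sums. It is clear for a scalar block. For a two dimensional block, $x=A^\top z/(1+a^2)$ and $\|x\|^2=\|z\|^2/(1+a^2)$. Hence
$$
\frac{|z^*x|^2}{\|x\|^2}\leq\frac{\|z\|^4+4a^2|z_1|^2|z_2|^2}{(1+a^2)\|z\|^2}\leq\frac{|z_1|^2}{1+a^2}+4|z_2|^2\leq\frac{z^*Hz}r.
$$

\subsection{Proof of Corollary~\ref{cor:euler}}\label{pf:euler}
Write $V=V_\delta$, and translate so that $V(0)=\min V=0$. Convexity gives $V(x/2)\leq V(x)/2$, so $\int e^{V/2}d\pi_\delta\leq2^d$. Relative entropy is nonincreasing along~\eqref{eq:sde}. The Gibbs variational principle and smoothness therefore give
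$$
\E\|\nabla V(X_t)\|^2\leq2L\,\E V(X_t)\leq4L(F_0+d).
$$
Let $\underline t=\eta\lfloor t/\eta\rfloor$ and $\kappa=\|A\|_{\op}^2=1+M_J^2$. Then $\E\|X_t-X_{\underline t}\|^2\leq4d\eta+8\kappa L(F_0+d)\eta^2$. Girsanov's theorem and data processing yield
$$
\KL(\nu_{t_*}\Vert\operatorname{Law}(x_K))\leq\frac{\kappa L^2}4\int_0^{t_*}\E\|X_t-X_{\underline t}\|^2dt
\leq\kappa L^2t_*\big(d\eta+2\kappa L(F_0+d)\eta^2\big).
$$
By~\eqref{eq:K}, the right side is at most $\ep^2$. Also $\KL(\nu_{t_*}\Vert\pi_\delta)\leq\ep^2$ by Theorem~\ref{thm:main}. Two applications of Pinsker's inequality finish the proof.

\section{Proof Details of Supporting Lemmas}\label{sec:B}

\subsection{Proof of Lemma~\ref{lem:time}}
The law of $\tau$ given $Y_s$ has a density with respect to $\omega_{s,\theta_s^0}$ that is proportional to
$$
\tau\mapsto\int e^{\langle\theta_s,x\rangle-s\|x\|^2/2}\mu_{T\tau}(dx).
$$
By~\eqref{eq:cont}, the logarithmic derivative of this function is
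$$
T\,\E[\langle\theta_s-sX,v\rangle\mid\tau,Y_s]=T\,\E[\langle W_s,v\rangle\mid\tau,Y_s].
$$
Since $W_s$ is independent of $v$, its mean square is at most $sT^2\cD$. Applying~\eqref{eq:classic} to $\omega_{s,\theta_s^0}$, with $G=1+s$, gives
\begin{equation}\label{eq:mi}
\E\,\KL\big(\operatorname{Law}(\tau\mid Y_s)\,\Vert\,\omega_{s,\theta_s^0}\big)\leq T^2\cD/2.
\end{equation}
The difference of the means of these two laws is $\partial_0\ell_s(Y_s)$. Talagrand's inequality now gives the first assertion.

By the chain rule for relative entropy, $F-F(s)$ is the sum of the left side of~\eqref{eq:mi} and $\E\,\KL((\mu_{T\tau})_{s,\theta_s}\Vert\gamma_{s,\theta_s})$. The relative score of the last pair is $w_{T\tau}$. By~\eqref{eq:classic}, this term is at most $\E\|w\|^2/(2(1+s))$.

\subsection{Proof of Lemma~\ref{lem:lip}}
\paragraph{The Moreau envelope.}
Fix $s$, and write $\ell=\ell_s$ and $\alpha=(1+s)/4$. The Hessian of $\ell$ is a difference of two covariance matrices, so $\nabla^2\ell\succeq-I/(4\alpha)$ by~\eqref{eq:classic}. Define
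$$
\check\ell(y)=\min_{y'}\Big\{\ell(y')+\frac{\|y-y'\|^2}{2\alpha}\Big\}.
$$
The objective is strongly convex. Its minimizer is $y'=y-\alpha\hat b$, where $\hat b=\hat b_s(y)$ solves $\hat b=\nabla\ell(y')$. The implicit function theorem gives joint continuity of $\hat b$ and of
$$
D\hat b=\nabla^2\ell(y')\big(I+\alpha\nabla^2\ell(y')\big)^{-1}.
$$
The eigenvalues of this matrix lie in $[-1/(3\alpha),1/\alpha]$, which gives the required Lipschitz bound.

Use semiconvexity of $\ell$ at $y$ and at $y'$, together with $\ell(y')=\check\ell(y)-\frac\alpha2\|\hat b\|^2$. This gives, respectively,
$$
\langle\nabla\ell(y),\hat b\rangle\geq\frac{(\ell-\check\ell)(y)}\alpha+\frac38\|\hat b\|^2,\qquad
(\ell-\check\ell)(y)\geq\frac{3\alpha}8\|\hat b\|^2.
$$
The second inequality shows that $\hat b$ is bounded. Together they give
\begin{equation}\label{eq:gain}
\langle\nabla\ell,\hat b\rangle-\frac12\|\hat b\|^2\geq\frac2{3\alpha}(\ell-\check\ell).
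\end{equation}

\paragraph{The entropy on one scale.}
Let $s>0$, and define $s^-$ by $1+s^-=\max\{1,\frac{15}{16}(1+s)\}$. Let $\mathsf p$ and $\mathsf q$ be the conditional laws of $Y_s$ given $Y_{s^-}$, when $Z\sim\hat\mu$ and $Z\sim\hat\gamma$ respectively. Then $\mathsf p\propto e^\ell\mathsf q$ and $\E\,\KL(\mathsf p\Vert\mathsf q)=F(s)-F(s^-)$.

Under $\mathsf q$, the increment of $Y$ is the sum of $(s-s^-)Z$, with $Z\sim\hat\gamma_{s^-,Y_{s^-}}$, and an independent Gaussian vector of covariance $(s-s^-)I$. Strong log concavity is stable under convolution, and the variance parameters add. Since
$$
(s-s^-)+\frac{(s-s^-)^2}{1+s^-}\leq\frac{1+s}{15}\leq\frac\alpha2,
$$
inequality~\eqref{eq:classic} gives $\mathcal W_2^2(\mathsf p,\mathsf q)\leq\alpha\,\KL(\mathsf p\Vert\mathsf q)$. As in~\cite{GRS}, Jensen's inequality and the definition of $\check\ell$ now yield
$$
\KL(\mathsf p\Vert\mathsf q)\leq\int\ell\,d\mathsf p-\int\ell\,d\mathsf q
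\leq\int(\ell-\check\ell)\,d\mathsf p+\frac{\mathcal W_2^2(\mathsf p,\mathsf q)}{2\alpha}
\leq\int(\ell-\check\ell)\,d\mathsf p+\frac12\KL(\mathsf p\Vert\mathsf q).
$$
Thus $F(s)-F(s^-)\leq2\,\E(\ell-\check\ell)(Y_s)$.

\paragraph{Summing over scales.}
Combine this with~\eqref{eq:gain} and integrate. In the variable $\log(1+s)$, the map $s\mapsto s^-$ is a shift by $\log(16/15)$, stopped at zero. The integral telescopes, and monotonicity of $F(\cdot)$ gives
\begin{align*}
\int_0^{\bar s}\E\Big[\langle\nabla\ell_s,\hat b_s\rangle-\tfrac12\|\hat b_s\|^2\Big](Y_s)\,ds
&\geq\frac43\int_0^{\bar s}\frac{F(s)-F(s^-)}{1+s}\,ds\\
&\geq\frac43\log\Big(\frac{16}{15}\Big)F(\bar s^-)\geq\frac{F(\bar s^-)}{12}.
\end{align*}
By Lemma~\ref{lem:time} and~\eqref{eq:w}, $F(\bar s^-)\geq F-5T^2\cD$. Let $b_s$ consist of the last $d$ components of $\hat b_s$. The omitted component contributes at most $\frac12|\partial_0\ell_s|^2$ to the integrand. By Lemma~\ref{lem:time}, its total contribution is at most $nT^2\cD/2$. This proves the lemma.

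\subsection{Proof of Lemma~\ref{lem:hwi}}
We bound
$$
\mathcal K:=\E\,\KL\big((\mu_{T\tau})_{\bar s,\theta_{\bar s}}\,\Vert\,\gamma_{\bar s,\theta_{\bar s}^*}\big)
$$
from below and from above.

\paragraph{Lower bound.}
Insert $\gamma_{\bar s,\theta_{\bar s}}$ as an intermediate reference measure and drop a nonnegative entropy. This gives
\begin{equation}\label{eq:Klow}
\mathcal K\geq\E\big[\langle\theta_{\bar s}-\theta_{\bar s}^*,X\rangle-\Phi_{\bar s}^\gamma(\theta_{\bar s})+\Phi_{\bar s}^\gamma(\theta_{\bar s}^*)\big].
\end{equation}
We have $d\theta_s=X\,ds+dW_s$ and $d\theta_s^*=(X-g_s)\,ds+dW_s$. Since $\partial_s\Phi_s^\gamma+\frac12\Delta\Phi_s^\gamma=-\frac12\|m_s\|^2$, It\^o's formula gives
$$
d\Phi_s^\gamma(\theta_s)=\langle m_s(\theta_s),d\theta_s\rangle-\tfrac12\|m_s(\theta_s)\|^2ds,
$$
and likewise for $\theta^*$. The stochastic integrals have mean zero because $m_s$ has linear growth.

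Abbreviate $m=m_s(\theta_s)$, $m^*=m_s(\theta_s^*)$, and $g=g_s$. These are functions of $(Y_r)_{r\leq s}$, so in the time integrals we may replace $X$ by
$$
\bar X=\E[X\mid(Y_r)_{r\leq s}]=m+\nabla_\theta\ell_s(Y_s).
$$
The right side of~\eqref{eq:Klow} becomes
\begin{align*}
&\int_0^{\bar s}\E\Big[\langle g,\bar X\rangle-\langle m,\bar X\rangle+\tfrac12\|m\|^2+\langle m^*,\bar X-g\rangle-\tfrac12\|m^*\|^2\Big]ds\\
&\qquad=\frac12\int_0^{\bar s}\E\Big[\|g\|^2+\|\bar X-m\|^2-\|\bar X-m^*-g\|^2\Big]ds
=\frac12\int_0^{\bar s}\E\|g\|^2ds+\Gamma.
\end{align*}
The last step uses $\bar X-m^*-g=\nabla_\theta\ell_s-b_s$, which follows from~\eqref{eq:u}. Moreover, $g_s=u_s+(1+s)u_s'$, so
$$
\|g_s\|^2=\frac d{ds}\big[(1+s)\|u_s\|^2\big]+(1+s)^2\|u_s'\|^2.
$$
Therefore
\begin{equation}\label{eq:Klow2}
\mathcal K\geq\Gamma+\frac{\cB}2+\frac{1+\bar s}2\,\E\|u\|^2.
\end{equation}

\paragraph{Upper bound.}
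The relative score of the two measures in $\mathcal K$ is $w+(1+\bar s)u$. Write $G=G_{\bar s}$. Since $\|N\|_{\op}^2\leq1+\bar s$,
$$
(1+\bar s)G^{-1}=I-G^{-1}N^\top N,\qquad
(1+\bar s)^2G^{-1}\preceq(1+\bar s)I-\tfrac12N^\top N,
$$
and $\|G^{-1}N^\top\|_{\op}\leq(1+\bar s)^{-1/2}$. The log Sobolev inequality in~\eqref{eq:classic} gives
\begin{align*}
\mathcal K\leq\frac12\E\|w+(1+\bar s)u\|_{G^{-1}}^2
&\leq\E\Big[\frac{\|w\|^2}{2(1+\bar s)}+\langle w,u\rangle+\frac{\|w\|\|Nu\|}{\sqrt{1+\bar s}}+\frac{1+\bar s}2\|u\|^2-\frac{\|Nu\|^2}4\Big]\\
&\leq\E\Big[\langle w,u\rangle+\frac{1+\bar s}2\|u\|^2-\frac{\|Nu\|^2}8+\frac{5\|w\|^2}{2(1+\bar s)}\Big].
\end{align*}
Comparing with~\eqref{eq:Klow2} and using~\eqref{eq:w} proves the lemma.

\subsection{Proof of Lemma~\ref{lem:para}}
Fix $1\leq k\leq n$. Throughout the estimate of the $k$th piece, $s$ denotes $s_{k+1}$.

\paragraph{Smoothing one piece.}
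For $r\leq s$, the process $Y_r-\frac rsY_s$ is a Brownian bridge independent of $(Z,Y_s)$. Let $\chi_k(y)$ be the average of $u^{(k)}$ over this bridge, with $Y_s=y$. Then $\chi_k$ is bounded, and
\begin{equation}\label{eq:chi}
\E\langle Nv,u^{(k)}\rangle=\E\langle Nv,\chi_k(Y_s)\rangle,\qquad\E\|\chi_k(Y_s)\|^2\leq2^{-k}\cB_k,
\end{equation}
by~\eqref{eq:pieces}. We need two bounds on its Jacobian $D\chi_k=(\partial_0\chi_k,D_\theta\chi_k)$.

First, $u^{(k)}$ depends only on the path up to time $s_k$. Put $\tilde u(y)=\E[u^{(k)}\mid Y_{s_k}=y]$. Then
$$
\chi_k(y)=\E\,\tilde u\Big(\frac{s_k}sy+\sigma\xi\Big),\qquad\sigma^2=\frac{s_k(s-s_k)}s,\qquad\xi\sim\mathcal N(0,I_{1+d}).
$$
Thus $\chi_k$ is smooth with bounded derivatives, and $D\chi_k(y)=\frac{s_k}{s\sigma}\E[\tilde u(\frac{s_k}sy+\sigma\xi)\xi^\top]$. Apply Bessel's inequality to the orthonormal family $(\xi_j)$ and average over $y=Y_s$. For the Frobenius norm, we obtain
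\begin{equation}\label{eq:hs}
\E\|sD\chi_k(Y_s)\|_{\mathrm F}^2\leq\frac{s\,s_k}{s-s_k}\,\E\|u^{(k)}\|^2\leq2\cB_k.
\end{equation}

Second, fix $z\in\R^d$. Let $\zeta_r$ be the derivative of $u_r$ when the observed path is perturbed in the direction $r\mapsto r(0,z)$. Differentiating~\eqref{eq:u} gives $(1+r)\zeta_r'=c_r-R_r\zeta_r$, where
$$
R_r=I-(1+r)\Sigma_r(\theta_r^*),\qquad c_r=r\big(D_\theta b_r(Y_r)+\Sigma_r(\theta_r)-\Sigma_r(\theta_r^*)\big)z.
$$
By~\eqref{eq:cov} and Lemma~\ref{lem:lip}, $0\preceq R_r\preceq I$ and $\|c_r\|\leq5\|z\|$. Use the variable $\log(1+r)$, which ranges over an interval of length at most $n$. In this variable, $\dot\zeta=c-R\zeta$ and $\zeta$ starts from zero. Hence $\|\zeta\|\leq5n\|z\|$, and
$$
\int\|R\zeta\|^2\leq\int\langle R\zeta,\zeta\rangle\leq\int\langle c,\zeta\rangle\leq25n^2\|z\|^2.
$$
It follows that $\int\|\dot\zeta\|^2\leq100n^2\|z\|^2$. Each dyadic block has length $\log2$, so
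$$
\sum_{k=1}^n\|\zeta_{s_k}-\zeta_{s_{k-1}}\|^2\leq100n^2\|z\|^2
$$
for every path. Now $sD_\theta\chi_k(Y_s)z$ is the bridge average of $\zeta_{s_k}-\zeta_{s_{k-1}}$. Since $v$ is a function of $Z$, it is held fixed in this average. Taking $z=v$ and applying Jensen's inequality gives
\begin{equation}\label{eq:opb}
\sum_{k=1}^n\E\|s_{k+1}D_\theta\chi_k(Y_{s_{k+1}})\,v\|^2\leq100n^2\cD.
\end{equation}

\paragraph{Integration by parts.}
Put $\Upsilon=N(X-m_s(\theta_s))$ and consider the test function
$$
\Xi(\tau,x)=\E\big[\langle\chi_k(Y_s),\Upsilon\rangle\mid Z=(\tau,x)\big].
$$
It is smooth, and it grows at most linearly together with its gradient. Since $\omega$ vanishes at $0$ and $1$, equation~\eqref{eq:cont} gives
$$
\E\Big[\partial_\tau\Xi+\frac{\omega'}\omega\,\Xi+T\langle\nabla_x\Xi,v\rangle\Big]=0.
$$
Differentiate under the Gaussian expectation defining $\Xi$. With $\chi_k$ evaluated at $Y_s$, we find
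\begin{equation}\label{eq:ibp}
\E\langle\chi_k,Nv\rangle=\E\langle\chi_k,sN\Sigma_s(\theta_s)v\rangle-\E\langle sD_\theta\chi_k\,v,\Upsilon\rangle
-\frac1T\,\E\Big\langle s\partial_0\chi_k+\frac{\omega'}\omega\chi_k,\Upsilon\Big\rangle.
\end{equation}
By~\eqref{eq:cov} and~\eqref{eq:chi}, the first term is at most $\sqrt{2\cB_k\cD}$ in absolute value.

\paragraph{Splitting the centered potential.}
Given $(\tau,Y_s)$, couple $X$ with $X'\sim\gamma_{s,\theta_s}$ optimally for the norm $\|\cdot\|_{G_s}$. Write
$$
\Upsilon=\Upsilon_1+\Upsilon_2,\qquad\Upsilon_1=N(X'-m_s(\theta_s)),\qquad\Upsilon_2=N(X-X').
$$
Given $(\tau,Y_s)$, the vector $\Upsilon_1$ has mean zero and covariance at most $I$, by~\eqref{eq:cov}. It therefore contributes nothing to the last term of~\eqref{eq:ibp}. By~\eqref{eq:hs}, its contribution to the middle term is at most
$$
\|v\|_{L^2}\,\|s(D_\theta\chi_k)^\top\Upsilon_1\|_{L^2}\leq\sqrt{2\cB_k\cD}.
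$$
For $\Upsilon_2$, Talagrand's inequality and the chain rule give
$$
\E\big[\|\Upsilon_2\|^2\mid\tau\big]\leq2\,\E\big[\KL((\mu_{T\tau})_{s,\theta_s}\Vert\gamma_{s,\theta_s})\mid\tau\big]\leq2\,\KL(\mu_{T\tau}\Vert\gamma).
$$
Hence $\E\|\Upsilon_2\|^2\leq2F$ and $\E\|(\omega'/\omega)\Upsilon_2\|^2\leq80\bar F$. Substituting these bounds into~\eqref{eq:ibp}, and using~\eqref{eq:chi} and~\eqref{eq:hs}, we obtain
$$
|\E\langle Nv,u^{(k)}\rangle|\leq C\sqrt{\cB_k}\,\big(\sqrt{\cD}+\sqrt{\bar F}/T\big)+\sqrt{2F}\,\|sD_\theta\chi_k(Y_s)\,v\|_{L^2}.
$$
Sum over $k$, and apply the Cauchy--Schwarz inequality and~\eqref{eq:opb}. Since $u=\sum_ku^{(k)}$, this proves the lemma.

\end{document}
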